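# Timeline-Based Planning over Dense Time with Future Simple Rules: A Direct Proof of the Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit timeline-based planning over dense time, for trigger rules that are simple and interpreted under the future semantics. Bozzelli, Molinari, Montanari and Peron proved that this problem is decidable. They also placed it in **EXPSPACE** when the intervals of the trigger rules are non-singular, and in **PSPACE** when each of these intervals is unbounded or contains 0. Their proof passes through timed automata and the decision procedures for three metric temporal logics. We derive all three results from one cut-and-paste argument on plans, using only Higman's lemma, König's lemma and Savitch's theorem. We also obtain their lower bounds from one construction.

## 1 Introduction

In this paper, we give a short and self-contained proof of the main theorem of Bozzelli, Molinari, Montanari and Peron [6] on *timeline-based planning* (TP). In TP, the history of each state variable is a sequence of *tokens*, that is, time intervals labelled by values. *Trigger-less rules* ask for some tokens in given temporal relations. *Trigger rules* make such a request once for every token with a given value.

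Over discrete time, TP is **EXPSPACE**-complete [10]. Over dense time it is undecidable [7], and two restrictions were considered in [6]. Under the *future semantics*, the requested tokens may not start before the trigger. In a *simple* rule, each requested token takes part in at most one interval constraint. Neither restriction alone gives decidability [7, 8]. Together they do, and restricting the intervals of the trigger rules gives membership in **EXPSPACE** or **PSPACE** [6, Theorem 11].

To our knowledge, the only existing proof is that of [6] and its journal version [9]. It encodes plans as timed words, builds two timed automata, and translates the trigger rules into Metric Temporal Logic (MTL) by a case analysis. It then invokes the decidability of MTL over finite words [13], the translations of the fragments MITL and MITL$_{(0,\infty)}$ into timed automata [4], and the region construction [3]. A simpler procedure for MITL has recently appeared [5], but it concerns just one part of this chain.

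We work on the plans themselves, and use none of these results. For a time $t$, we select a few tokens starting from $t$ onwards that meet the needs of all earlier triggers, and we summarize them by a word. If the word at $t$ is a subword of the word at a later time $t'$, then the part of the plan between $t$ and $t'$ can be cut out. This bounds the length of a shortest plan, which can then be guessed from right to left. The three upper bounds differ only in the number of selected tokens.

Several ideas are borrowed. Classifying times by integer parts and by the order of fractional parts is due to Alur and Dill [3], and its combination with Higman's lemma comes from [1, 13]. That non-singular constraints need few witnesses underlies the constructions for MITL [4, 5]. Our choice of first and last witnesses and our backward scan are close to the treatment of past operators in [12, 2]. A bound on shortest plans was used for discrete-time TP in [10]. Our contribution is the cutting argument for dense-time plans, which covers the three cases at once.

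**Organization of the paper.** Section 2 defines the problem. Section 3 proves the main theorem (Theorem 8). Section 4, which is independent of it, proves the lower bounds. Section 5 concludes.

## 2 Preliminaries

We write $\mathit{Intv}$ for the set of intervals of non-negative reals with endpoints in $\mathbb N\cup\{\infty\}$. The subset $\mathit{Intv}_{(0,\infty)}$ consists of those that are unbounded or contain $0$. An interval $[c,c]$ is *singular*. Constants are written in binary.

A *subword* of a word is obtained by deleting letters. We use three classical facts.

- *Higman's lemma* [11]: in every infinite sequence of words over a finite alphabet, some word is a subword of a later one.
- *König's lemma*: a finitely branching tree with no infinite branch is finite.
- *Savitch's theorem* [14]: nondeterminism adds no power to polynomial space or to exponential space.

### 2.1 The future TP problem

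We follow [6], except that we describe a token by its endpoints rather than by its duration.

**Definition 1.** A *state variable* $x$ has a finite set $V_x$ of values. Each value $v$ has a set of successors $T(v)\subseteq V_x$ and an interval $D(v)\in\mathit{Intv}$. A *token* is a triple $\tau=(v,s,e)$ with $s\ge0$ and $e-s\in D(v)$. It *starts* at $\mathsf s(\tau)=s$ and *ends* at $\mathsf e(\tau)=e$.

A *timeline* for $x$ is a finite non-empty sequence of tokens with values in $V_x$. Its first token starts at $0$, and a token following $(v,s,e)$ starts at $e$ and has a value in $T(v)$.

We take the sets $V_x$ to be disjoint, so a value determines its variable. Tokens may have duration zero, and different timelines may end at different times.

**Definition 2.** Let $o,o'$ be token names, $\varphi,\psi\in\{\mathsf s,\mathsf e\}$, $I\in\mathit{Intv}$ and $c\in\mathbb N$. An *interval atom* has the form $\varphi(o)-\psi(o')\in I$. A *time-point atom* has the form $\varphi(o)-c\in I$ or $c-\varphi(o)\in I$. A *statement*
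$$\exists o_1[v_1]\cdots\exists o_k[v_k].\ \mathcal C$$
asks for tokens with values $v_1,\dots,v_k$, not necessarily distinct, that satisfy the conjunction of atoms $\mathcal C$.

A *trigger-less rule* is a disjunction of statements without free names. A *trigger rule* has the form $o_0[v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_r$, where only the *trigger* $o_0$ may be free in the statements $\mathcal E_i$. It is *simple* if, in each statement, every name other than $o_0$ occurs in at most one interval atom.

A *domain* $P$ consists of finitely many state variables and rules. A *future plan* of $P$ has one timeline per variable and meets two conditions:

- it satisfies every trigger-less rule;
- for every trigger rule and every token $\tau$ with value $v_0$, some $\mathcal E_i$ *holds at* $\tau$, meaning that with $o_0=\tau$ it is satisfied by tokens starting no earlier than $\tau$.

The *future TP problem* asks whether a given domain has a future plan.

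The *instants* of a plan are the start and end times of its tokens. Rules cannot distinguish equal triples, so we count tokens without multiplicity. Thus at most two tokens with a given value start at a given time: one of duration zero and one of positive duration.

## 3 Deciding future TP with simple trigger rules

Fix a domain $P$ with simple trigger rules. We treat three cases together:

- **(a)** there is no further assumption;
- **(b)** the intervals in the trigger rules are non-singular;
- **(c)** the intervals in the trigger rules belong to $\mathit{Intv}_{(0,\infty)}$.

Rewrite every time-point atom as $\varphi(o)\in I$, with $I\in\mathit{Intv}$ possibly empty. Let $K$ be the least positive integer bounding all finite interval endpoints in $P$. Let $n$ be a sufficiently large constant multiple of the length of $P$. It bounds $\log K$, the numbers of variables and values, and the numbers of links, pinned tokens and landmarks defined below.

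For reals $d,d'$, write $d\approx d'$ if $d-k$ and $d'-k$ have the same sign (negative, zero or positive) for every integer $k$ with $|k|\le K$. There are $4K+3$ equivalence classes. Membership in an interval of $P$, or in its negative, depends only on the class.

We shall re-time plans as follows. Take times $t',t$ and a strictly increasing map from a finite subset of $[0,1[$ to $[0,1[$ that sends $0$ to $0$. Extend it by linear interpolation to an increasing bijection $f$ of $[0,1[$, and put
$$g(t'+k+r)=t+k+f(r)\qquad(k\in\mathbb N,\ 0\le r<1).$$
We call $g$ a *warp from $t'$ to $t$*. It is strictly increasing and satisfies $g(p+k)=g(p)+k$ for $k\in\mathbb N$. Hence
$$g(q)-g(p)\approx q-p\qquad\text{for all }p,q\ge t'.\tag{1}$$

### 3.1 Selecting witnesses

By simplicity, a statement of a trigger rule splits into parts that share no quantified name. It holds at a token exactly when all its parts do. The parts are:

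- the *local atoms*, which mention only $o_0$;
- one *link* for each name $o\ne o_0$ that shares an interval atom with $o_0$, made of that atom, the quantifier of $o$, and the time-point atoms on $o$;
- the *remainder*, made of all other quantifiers and atoms, which does not mention $o_0$.

Fix a future plan $\Pi$.

**Pinned tokens.** For each trigger-less rule, choose tokens that satisfy it. For each non-empty remainder that is satisfiable in $\Pi$, choose tokens that satisfy it and whose earliest start is as late as possible. Call all the chosen tokens *pinned*. Whenever a remainder holds at a token, its pinned tokens witness this.

**Covers.** Write the interval atom of a link $\alpha$ as $\varphi_\alpha(o)-\psi_\alpha(o_0)\in J_\alpha$, where $J_\alpha$ is the original interval $I$ or its negative $-I$. An *$\alpha$-candidate* is a token of the plan that has the value required of $o$ and satisfies its time-point atoms. A candidate $\omega$ *serves* a token $\tau$ if
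$$\mathsf s(\omega)\ge\mathsf s(\tau)\quad\text{and}\quad\varphi_\alpha(\omega)-\psi_\alpha(\tau)\in J_\alpha .$$
Thus $\alpha$ holds at $\tau$ exactly when some $\alpha$-candidate serves $\tau$.

**Definition 3.** Let $t>0$, and let $X$ be the set of $\alpha$-candidates starting at or after $t$. An *$(\alpha,t)$-cover* is a set $W\subseteq X$ such that every token of $\Pi$ that starts before $t$ and is served by a member of $X$ is served by a member of $W$.

A token $(v,s,e)$ *crosses* $t$ if $s<t\le e$. For $t>0$, a timeline either ends before $t$ or has exactly one token crossing $t$.

**Proposition 4.** *The size of an inclusion-minimal $(\alpha,t)$-cover is at most the number of tokens starting before $t$. It is at most $n+2K+2$ in case (b), and at most $n+2$ in case (c).*

*Proof.* We show that every cover $W$ contains a cover of the stated size. For the first bound, keep one member for each token to be served.

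For the other bounds, partition $[t,\infty[$ into *cells*. In case (b), these are $[t+k,t+k+1[$ for $0\le k<K$, and $[t+K,\infty[$. In case (c) there is a single cell. For each cell, among the $\omega\in W$ with $\varphi_\alpha(\omega)$ in that cell, keep one with least and one with greatest $\varphi_\alpha(\omega)$. Also keep one member for each token that crosses $t$ and is to be served. There are at most $n$ such tokens.

Any other token $\tau$ to be served has $a=\psi_\alpha(\tau)<t$, and $\omega\in W$ serves it exactly when $\varphi_\alpha(\omega)\in a+J_\alpha$. It therefore suffices to show that $a+J_\alpha$ meets each cell in an initial or a final segment of that cell, possibly empty.

If $J_\alpha=-I$, the intersection is empty. Suppose $J_\alpha=I$. In case (c), $a+I$ is unbounded or begins before $t$. In case (b), a non-empty $a+I$ has length at least $1$, so it cannot lie strictly between two points of a bounded cell. Its finite endpoints are below $t+K$, so it contains or misses the last cell. ∎

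### 3.2 Shortening plans

The *landmarks* of $\Pi$ are the start and end times of its pinned tokens and the finite endpoints of the intervals in time-point atoms. Number them in increasing order. For each link $\alpha$ and each $t>0$, fix a minimal $(\alpha,t)$-cover.

**Definition 5.** The *marks* of a time $t>0$ are the following named times, all at least $t$:

1. the time $t$, named *now*;
2. the end of each token crossing $t$, named by the value of the token;
3. each landmark $\ell\ge t$, named by its number;
4. the time $\varphi_\alpha(\omega)$, named $\alpha$, for each link $\alpha$ and each $\omega$ in the $(\alpha,t)$-cover.

Marks of the first three kinds are *principal*. Their names are distinct. The *label* of a mark $q$ records its name and, for each principal mark $a$, the name of $a$ and the class of $q-a$.

Group the marks $q$ by the fractional part of $q-t$, list the groups in increasing order of that part, and replace each group by its set of labels. The resulting word is the *profile* of $t$.

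**Proposition 6.** *Let $0<t<t'$ be instants of $\Pi$. If the profile of $t$ is a subword of the profile of $t'$, then $P$ has a future plan with fewer instants than $\Pi$.*

*Proof.* **Re-timing.** The subword embedding lets us assign to each mark $q$ of $t$ a mark $q'$ of $t'$ with the same label, so that $\operatorname{frac}(q-t)\mapsto\operatorname{frac}(q'-t')$ is well defined and strictly increasing. This map sends $0$ to $0$, because of the marks named *now*. Its inverse defines a warp $g$ from $t'$ to $t$.

Put $\hat q=g(q')$ for each mark $q$ of $t$, and $\hat p=p$ for each time $p<t$. We claim that
$$\hat q-\hat a\approx q-a\tag{2}$$
whenever $q$ is a mark of $t$ or a time below $t$, and $a$ is a principal mark of $t$ or a time below $t$.

This is trivial if both are below $t$. If both are marks, then $\hat q-\hat a\approx q'-a'\approx q-a$, by (1) and the equality of labels. In particular, $\hat q-t\approx q-t$ for every mark $q$. These two numbers also have the same fractional part, so either $\hat q=q$, or both $\hat q$ and $q$ exceed $t+K$. This gives (2) when one argument is a mark and the other is below $t$.

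By (2), principal marks at the same time have the same image. Moreover, the name of a landmark $\ell\ge t$ also occurs at $t'$. Hence
$$\text{every landmark }\ell\ge t\text{ satisfies }\ell\ge t'\text{ and }\hat\ell=g(\ell).\tag{3}$$

**The new timelines.** Delete the tokens that start in $[t,t'[$. By (3), none of them is pinned. Replace every other token $\tau=(v,s,e)$ by
$$\tau^*=\begin{cases}(v,s,\hat e)&\text{if }s<t\quad(\tau\text{ is }\textit{early}),\\ (v,g(s),g(e))&\text{if }s\ge t'\quad(\tau\text{ is }\textit{late}).\end{cases}$$
The end of an early token is below $t$ or is a principal mark, so $\hat e$ is defined. Durations keep their classes by (2) and (1).

A timeline that ends before $t$ is unchanged. Any other timeline has a token $(v,s,e)$ crossing $t$. The mark $e'$ is then the end of a token that has the same value $v$ and crosses $t'$. The successor of that token, if any, is the first late token of the timeline. It has a value in $T(v)$, and now starts at $g(e')=\hat e$. So we obtain timelines again.

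Every new instant is an old instant below $t$, or the image under $g$ of an old instant at least $t'$. As $t$ is neither below $t$ nor at least $t'$, there are fewer instants.

**The atoms.** The map $\tau\mapsto\tau^*$ preserves values and the order of start times. It preserves the interval atoms between two late tokens, by (1). It also preserves those between two early tokens or two pinned tokens, by (2). Indeed, each endpoint $p$ of such a token is below $t$ or is a principal mark, and it moves to $\hat p$ (for late pinned tokens, by (3)).

Time-point atoms on early tokens are preserved by (2) with $a=0$. For late tokens, let $c$ be a finite endpoint of the interval in such an atom. Either $c<t$, or (3) and (2) give $c\ge t'$ and $g(c)=\hat c\approx c$, that is, $g(c)=c$. In both cases, every $p\ge t'$ compares with $c$ as $g(p)$ does.

**The rules.** It follows that the trigger-less rules still hold, and that local atoms and remainders holding at $\tau$ hold at $\tau^*$. It remains to consider a link $\alpha$ that holds at a surviving token $\tau$, say served by $\omega$. If $\tau$ and $\omega$ are both early or both late, then $\omega^*$ serves $\tau^*$.

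Otherwise $\tau$ is early and $\omega$ starts at or after $t$, so we may take $\omega$ in the $(\alpha,t)$-cover. Then $q=\varphi_\alpha(\omega)$ is a mark named $\alpha$. Hence $q'=\varphi_\alpha(\eta)$ for a late $\alpha$-candidate $\eta$. The token $\eta^*$ is still a candidate, and $\mathsf s(\eta^*)\ge t>\mathsf s(\tau^*)$. With $a=\psi_\alpha(\tau)$, (2) gives
$$\varphi_\alpha(\eta^*)-\psi_\alpha(\tau^*)=\hat q-\hat a\approx q-a\in J_\alpha .$$
So $\eta^*$ serves $\tau^*$. ∎

**Proposition 7.** *One can compute from $P$ an integer $N$ such that, if $P$ has a future plan, then it has one with at most $N$ instants, all in the grid*
$$G=\{\,j/N : j\in\mathbb N,\ j<N^2(K+1)\,\}.$$
*One can take $N=2^{O(n^4K)}$ in case (b), and $N=2^{O(n^4)}$ in case (c).*

*Proof.* Take a future plan with as few instants $0=t_0<\dots<t_m$ as possible. For $i\ge1$, let $u_i$ be the profile of $t_i$. By Proposition 6, no $u_i$ is a subword of a later $u_j$. Each time has at most $2n+1$ principal marks, so a label takes $O(n^2)$ bits. In particular, profiles are words over a finite alphabet computable from $P$.

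By Proposition 4, each time has $O(n^2K)$ marks in case (b), and $O(n^2)$ marks in case (c). A profile therefore takes $O(n^4K)$ or $O(n^4)$ bits, respectively. The $u_i$ are distinct, which gives the stated bounds.

In case (a), at most $2ni$ tokens start before $t_i$, so $|u_i|\le 2n+1+2n^2i$. Consider all finite sequences of words that obey these length bounds and in which no word is a subword of a later one. Under the prefix order they form a finitely branching tree. It has no infinite branch by Higman's lemma, so it is finite by König's lemma. Exhaustive search computes its height, which bounds $m$.

Finally, we move the instants onto the grid. While two consecutive instants are more than $K+1$ apart, subtract $1$ from all instants after the gap. Differences across the gap stay above $K$. Then let $0=r_0<\dots<r_k$, where $k<N$, be the fractional parts of the instants, and apply the warp from $0$ to $0$ given by $r_j\mapsto j/N$. Both operations fix $0$ and preserve the class of every difference of instants. Hence the result is a future plan, and its instants lie in $G$. ∎

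### 3.3 The decision procedure

**Theorem 8.** *For domains with simple trigger rules, the existence of a future plan is decidable. It can be decided in exponential space if the intervals in the trigger rules are non-singular, and in polynomial space if they belong to $\mathit{Intv}_{(0,\infty)}$. Token durations and trigger-less rules are unrestricted in all three cases.*

*Proof.* Take $N$ and $G$ from Proposition 7. Let $w$ be $2nN$ in case (a), $n+2K+2$ in case (b), and $n+2$ in case (c).

The following nondeterministic procedure builds the timelines from right to left. It stores the current first token of each timeline, and a set $M$ of at most $n(w+3)$ tokens. Initially the timelines and $M$ are empty. For each $t\in G$, in decreasing order, it performs one round:

1. Any number of times, guess a token that starts at $t$ and ends in $G$. Check that it may precede the current first token of its timeline, if there is one. Make it the first token, and add it to $M$.
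2. Check the trigger rules at every token of $M$ that starts at $t$, using only tokens of $M$ as witnesses.
3. If $t>0$, discard any subset of $M$.

It accepts if all checks succeed, every timeline starts at $0$, and the final set $M$ satisfies the trigger-less rules.

*Soundness.* Each guessed token is checked in its own round, against guessed tokens that start no earlier. So an accepting run produces a future plan.

*Completeness.* Guess the tokens of a plan given by Proposition 7. In step 3, retain the pinned tokens and one minimal $(\alpha,t)$-cover for each link $\alpha$. Covers have size at most $w$ by Proposition 4, and step 1 adds at most $2n$ tokens, so the bound on $M$ is respected.

We check by induction on the rounds that this choice is possible and that step 2 succeeds. Consider $M$ after step 1 of round $t$. Let a token $\tau$ with $\mathsf s(\tau)\le t$ be served by an $\alpha$-candidate $\omega$ with $\mathsf s(\omega)\ge t$. If $\mathsf s(\omega)=t$, then $\omega\in M$. Otherwise, the cover retained in the previous round has a member serving $\tau$. So for $t>0$ the $\alpha$-candidates in $M$ form an $(\alpha,t)$-cover, which contains a minimal one.

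The same argument shows that every link holding at a token with start $t$ has a witness in $M$. Remainders are witnessed by pinned tokens starting at or after $t$, and these are in $M$. Thus step 2 succeeds. At the end, the pinned tokens satisfy the trigger-less rules.

*Space.* The procedure uses $O(nw\log(nNK))$ bits. In case (a) this bound is computable, so acceptance is reachability in a computable finite graph. The bound is exponential in $n$ in case (b) and polynomial in case (c), and Savitch's theorem applies. ∎

## 4 Hardness of future TP with simple trigger rules

In this section, we recover the lower bounds of [6].

**Theorem 9.** *Already with one state variable, future TP with simple trigger rules is:*

- *(a) not primitive recursive;*
- *(b) **EXPSPACE**-hard when the intervals in the trigger rules are non-singular;*
- *(c) **PSPACE**-hard when these intervals have the form $[0,c]$ with $c\ge1$.*

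*Proof.* Let $\mathcal A$ be a nondeterministic finite automaton in which each transition *reads* at most one symbol and *writes* at most one symbol. We consider only non-empty runs. So we may assume that $\mathcal A$ has one initial state, with no incoming transition, and one final state, with no outgoing transition.

Given intervals $D$ and $I$, take one state variable whose values are the transitions of $\mathcal A$. The successors of a transition are those that can follow it, and all durations lie in $D$. Two trigger-less rules ask for a transition leaving the initial state and for one entering the final state. For each transition $\delta$ that writes a symbol $b$, add the simple rule
$$o[\delta]\ \to\bigvee_{\delta'\text{ reads }b}\exists o'[\delta'].\ \mathsf s(o')-\mathsf s(o)\in I .$$
An empty disjunction stands for an unsatisfiable statement. The future plans are the accepting runs, with durations in $D$, in which each written symbol is read after a delay in $I$.

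**(a)** We use the channel encoding of Ouaknine and Worrell [13]. By Schnoebelen's theorem [15], control-state reachability for machines with one lossy channel is not primitive recursive. Explicitly, the input is an automaton whose transitions each either read or write. The question is whether some accepting run has a strictly increasing map sending each read to an earlier write of the same symbol. We may exclude the trivial instances in which the empty run is accepting.

Reverse the automaton and exchange reads with writes. The question becomes whether some accepting run has a strictly increasing map $\mu$ sending each write to a later read of the same symbol.

Take $D={]0,\infty[}$ and $I=[1,1]$. A future plan yields such a map, since its start times strictly increase. Conversely, given a run and $\mu$, choose start times $s_0=0,s_1,\dots$ in order. If $j=\mu(i)$, put $s_j=s_i+1$. Otherwise choose $s_j$ above $s_{j-1}$ and below every pending deadline $s_i+1$ with $i<j<\mu(i)$. Since $\mu$ is increasing, the deadline met is always the earliest pending one. So the others remain ahead, and the times strictly increase. Giving the last token duration $1$ yields a future plan.

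**(b)** Fix a one-tape Turing machine, an input, and a number $L$ exceeding the input length by at least $2$. Write configurations with one letter per cell, exactly one letter also carrying the state. Let the accepting runs of $\mathcal A$ consist of the following *rows*:

- a first row, which reads nothing and writes a separator $\triangleright$ and then the initial configuration, padded with any number of blanks;
- any number of middle rows, each of which reads a separator and a configuration while writing, letter by letter, a separator $\#$ and a successor configuration of the same length;
- a last row, which reads a separator and an accepting configuration, and writes nothing.

The separator read is $\triangleright$ in the second row and $\#$ in later rows. The successor relation is checked locally, so $\mathcal A$ has polynomial size.

Take $D=[1,1]$ and $I=[L,L+1[$. A symbol written at position $i$ must then be read at position $i+L$. The separator $\triangleright$ forces the first row to have length $L$. Inductively, each later row reads in its first $L$ positions what the previous row wrote. If it is a middle row, the $\#$ it writes forces its length to be $L$. The last row may be longer, but it reads the state written by its predecessor, which is therefore accepting.

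Hence a future plan gives an accepting computation within $L-1$ cells. Conversely, such a computation gives a future plan with rows of length $L$. As $L$ is written in binary, the problem is **EXPSPACE**-hard.

**(c)** Use the same construction with $L$ polynomial. Let $\mathcal A$ count positions modulo $L+1$. At position $i$, tag the symbol read with $i$ and the symbol written with $i+L$, both modulo $L+1$. With $I=[0,L]$, a symbol written at position $i$ can again be matched only at position $i+L$. This gives **PSPACE**-hardness. ∎

The variants in [6] follow too. In (a), the atom with interval $[1,1]$ can be replaced by two atoms with intervals $[0,1]$ and $[1,\infty[$. This gives the same lower bound for non-simple rules with all intervals in $\mathit{Intv}_{(0,\infty)}$. In (b) and (c), singular durations can be avoided as in [6]: take $D=[1,\infty[$ and add the rules $o[\delta]\to\mathsf e(o)-\mathsf s(o)\in[0,1]$.

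## 5 Conclusions

We have reproved the classification of [6] for future TP with simple trigger rules. The problem is decidable but not primitive recursive. It is **EXPSPACE**-complete when the intervals of the trigger rules are non-singular, and **PSPACE**-complete when they belong to $\mathit{Intv}_{(0,\infty)}$.

The proof also shows where each hypothesis is needed. Simplicity lets one time stand for the witness of a link. The future semantics ensures that tokens after a cut need no witness before it. The restrictions on intervals are used only in Proposition 4, and only for atoms that compare the trigger with another token.
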